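# Rarity of exceptionally reliable low-density parity-check codes of large connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the error exponent of Gallager codes on the binary symmetric channel can be raised by averaging a *negative* power of the error probability, which favours the best codes of the ensemble. Fix the rate, the flip rate and a margin $\epsilon>0$. We prove that, at any sufficiently large fixed connectivity and large length $N$, at most $\mathcal N^{1-c}$ of the $\mathcal N$ regular parity-check matrices exceed by $\epsilon$ the Gilbert–Varshamov relative distance or the expurgated random coding exponent. The constant $c>0$ does not depend on the connectivity. Consequently, negative powers up to a small multiple of $j\log N$, where $j$ is the column weight, gain at most $\epsilon$ in the exponent. Exceptional codes are also rare among the lifts, of large constant degree, of any regular base matrix of such connectivity.

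## 1. Introduction

What is known about the reliability of low-density parity-check (LDPC) codes comes mostly from averages over an ensemble. At large connectivity a typical Gallager code approaches the Gilbert–Varshamov (GV) distance and the exponents of random linear codes [1–5]. Whether any binary codes do better in relative distance or exponent is a long-standing question. The known improvements of the GV bound increase the code size by polynomial factors only [6, 7], and the upper bounds valid for all LDPC codes leave a gap [8, 9].

Skantzos, van Mourik, Saad and Kabashima [10] proposed to select good codes by raising the block error probability to a power $r$ before averaging over the ensemble. Optimising $r$ in a replica calculation at infinite connectivity, they recovered the classical exponents. By Jensen's inequality, however, a positive power can only lessen the influence of bad codes. To reward codes that are better than typical, $r$ must be negative. The average then detects good codes even if they are exponentially rare. Does this selection find anything?

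Answering this requires a tail estimate much stronger than those available. Large deviations over LDPC codes have been studied by the non-rigorous cavity method [11]. The rigorous lower bounds on their weight spectrum that we know of use second moments and hold for a fixed fraction of the ensemble [12, 13]. Finer results exist for dense linear codes [14] and for codes with independent codewords [15], but they rely on independence that sparse matrices lack.

In this paper we show that, at large fixed connectivity, the matrices that beat the classical bounds by a fixed margin form a fraction at most $N^{-cjN}$ of the ensemble. The whole ensemble has about $N^{jN}$ members, so the selection finds nothing until $|r|$ is of order $j\log N$. At that order the average starts to be governed by the single best matrix. The result follows from a more general counting theorem, in which each non-zero element of the matrix is confined to an arbitrary list of positions.

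The approach differs from an ensemble calculation in one respect. We never compute with the uniform distribution. We show instead that *every* distribution of nearly maximal entropy, however correlated, produces light codewords, and apply this to the exceptional matrices themselves. The proof borrows the pinning lemma [16, 17], the cores used in work on sunflowers [18, 19], entropy derivatives as in the area theorem [20], and the blowing-up lemma [21].

Section 2 gives the definitions and the two main statements. Section 3 estimates syndrome entropies in general ensembles, and section 4 derives the distance and the exponents from them. Lifted codes are treated in section 5, and section 6 discusses the limits of the results.

## 2. Definitions

Fix a rational rate $R\in(0,1)$ and a flip rate $p\in(0,\frac12)$. We consider values of $N$ and $k$ for which $M=(1-R)N$ and $j=(1-R)k$ are integers. The Gallager ensemble $\mathcal G$ consists of all binary $M\times N$ matrices with $k$ ones per row and $j$ ones per column. Logarithms are natural, $h$ is the binary entropy, $D(x\|p)$ is the binary divergence, $|n|$ is the Hamming weight, and $[N]=\{1,\dots,N\}$.

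A noise vector $n$ causes an *error* if some $n'\ne n$ has $An'=An$ and $|n'|\le|n|$. Let $P_e(A)$ be the probability of an error on the binary symmetric channel (BSC). Breaking ties at random would change it by a factor of at most 2. Following [10], put

$$
Q_r=\frac1{Nr}\log\big\langle P_e(A)^r\big\rangle_{A\in\mathcal G}. \tag{1}
$$

Let $\rho=(1-R)\log2$, and define the GV distance $\delta<\frac12$ by $h(\delta)=\rho$. Set

$$
B=2\sqrt{p(1-p)},\qquad q=\frac{\sqrt p}{\sqrt p+\sqrt{1-p}},\qquad \omega=2q(1-q)=\frac B{1+B}.
$$

The expurgated random coding exponent [2, 5] is

$$
E_*=\begin{cases}
-\delta\log B, & \omega\le\delta,\\
\rho-\log(1+B), & q\le\delta\le\omega,\\
D(\delta\|p), & p\le\delta\le q,\\
0, & \delta\le p.
\end{cases} \tag{2}
$$

Given $\epsilon>0$, we call $A$ *exceptional* if its code has minimum distance greater than $(\delta+\epsilon)N$, or if $P_e(A)<e^{-N(E_*+\epsilon)}$.

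We record a matrix as an *array* $V=(V_{ai})\in[N]^{M\times k}$, whose row $V_a$ lists the bits in check $a$. The entries of each row are distinct, and each bit occurs $j$ times. An array *obeys* a system of lists $\Lambda_{ai}\subseteq[N]$ if $V_{ai}\in\Lambda_{ai}$ for all $a$ and $i$. Lists of size at most $L$ are obeyed by at most $L^{kM}=L^{jN}$ arrays.

**Theorem 1.** *Given $R$, $p$ and $\epsilon$, there are $c>0$ and $k_0$, and for each $k\ge k_0$ a number $L_0(k)$, with the following property. If $N\ge L\ge L_0(k)$, then any system of lists of size at most $L$ is obeyed by at most $L^{(1-c)jN}$ exceptional arrays.*

**Theorem 2.** *Given $R$, $p$ and $\epsilon$, there are $c>0$ and $k_0$ such that the following hold for each fixed $k\ge k_0$.*

*(a) For large $N$, at most $|\mathcal G|^{1-c}$ matrices in $\mathcal G$ are exceptional.*

*(b) If $-cj\log N\le r_N<0$ and $N|r_N|\to\infty$, then $\limsup_{N\to\infty}|Q_{r_N}+E_*|\le\epsilon$.*

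In particular, for every fixed negative $r$, the value of $Q_r$ tends to $-E_*$ when $N\to\infty$ and then $k,j\to\infty$.

We use two standard inequalities. A bit of magnetisation $m$ has entropy $\eta(m)=h(\frac{1-m}2)$, and

$$
(1-m^2)\log2\le\eta(m)\le\sqrt{1-m^2}. \tag{3}
$$

For a random $b\in\{0,1\}^M$ and a non-empty set $\mathcal D\subseteq\{0,1\}^M$, Fano's inequality gives

$$
\Pr(b\in\mathcal D)\,\big(\rho N-\log|\mathcal D|\big)\le\rho N-H(b)+\log2. \tag{4}
$$

## 3. Syndrome entropy – general ensembles

We first show that the bits of a check with high entropy are almost independent, apart from a small core, once some randomly chosen bits have been revealed. Throughout, $W_s$ is a random set containing each element of $[N]$ independently with probability $1-s$. It is independent of all other variables.

**Lemma 1.** *Let $u=(u_1,\dots,u_k)$ be a random tuple of distinct elements of $[N]$, each confined to a list of size at most $L$, with $H(u)=(k-\kappa)\log L$. Let $n\in\{0,1\}^N$ and $Z$ be discrete random variables, jointly independent of $u$, and put $O_s=(Z,W_s,n_{W_s})$. There is a set of positions $C=C(u)\subseteq[k]$ with*

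$$
\mathbb E|C|\le4\kappa+4k/\log L \tag{5}
$$

*and the following property. Consider the law of $(n_{u_1},\dots,n_{u_k})$ given $(u,O_s)$. Let $\tau(s)$ be its mean divergence from the product of its marginals on the block $C$ and on the single positions outside $C$. Then*

$$
\int_0^1\tau(s)\,ds\le\zeta(k,L),
$$

*where $\zeta(k,L)\to0$ as $L\to\infty$ at fixed $k$.*

*Proof.* Write $\pi(u_J)$ for the marginal probability of the entries of $u$ in positions $J$. Let $C(u)$ be a set $J$ that maximises $\pi(u_J)L^{3|J|/4}$. Comparing with $J=\emptyset$ and with supersets of $C$ gives

$$
\pi(u_C)\ge L^{-3|C|/4},\qquad \pi(u_{C\cup J})\le L^{-3|J|/4}\,\pi(u_C)\quad\text{for }J\cap C=\emptyset. \tag{6}
$$

For given $C$, the first inequality leaves at most $L^{3|C|/4}$ values of $u_C$. Hence $H(u)\le k\log2+(k-\frac14\mathbb E|C|)\log L$, which proves (5).

Let $T$ be the empty set or a single position. Let $U$ be the set of entries in positions $C\cup T$, and $S$ the set of remaining entries. By the chain rule, $\tau(s)$ is at most the sum of $I(n_U;n_S\mid u,O_s)$ over the $k+1$ choices of $T$. It suffices to bound one such term.

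Put $\xi=(C,u_{C\cup T})$ and $t=|T\setminus C|\le1$. Call a value of $\xi$ *rare* if its probability is at most $L^{-t-1/4}\pi(u_C)$. The rare values have total probability at most $2^kL^{-1/4}$. For any other value, any position $i\notin C\cup T$ and any $v\in[N]$, (6) gives

$$
\Pr(u_i=v\mid\xi)\le L^{-3(t+1)/4}L^{t+1/4}\le L^{-1/4}.
$$

Condition on such a value of $\xi$. Then $U$ is fixed and $S$ has a fixed size. Draw $\ell$ independent copies of $S$, and a set $W'$ containing each element of $[N]$ independently with probability $\theta$. Except with probability at most

$$
\epsilon'=\ell^2k^2L^{-1/4}+(1-\theta^k)^\ell,
$$

the copies are disjoint and at least one lies in $W'$. In that case select the first such copy.

Given disjoint copies, the law of the selected index does not depend on the copies. So any set $S_0$ is selected with probability at most $\Pr(S=S_0\mid\xi)$. We can therefore couple $S$ and $W'$, independently of $(n,O_s)$, so that $S\subseteq W'$ with probability at least $1-\epsilon'$.

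Put $f(s)=H(n_U\mid O_s)\in[0,k]$. Since $W_s\cup W'$ has the law of $W_{s(1-\theta)}$, the coupling gives

$$
I(n_U;n_S\mid u,O_s)\le f(s)-f(s(1-\theta))+\epsilon'k.
$$

The right-hand side integrates over $s\in[0,1]$ to at most $(\theta+\epsilon')k$. Thus

$$
\int_0^1\tau(s)\,ds\le k(k+1)\big(2^kL^{-1/4}+\theta+\epsilon'\big).
$$

This is small if we take $\theta$ small, then $\ell$ large, then $L$ large. ∎

Until the end of section 4.2 we consider a sequence of random arrays $V$, each obeying lists of size at most $L\le N$, along which

$$
H(V)\ge(1-c)kM\log L,\qquad c\to0,\quad k\to\infty,\quad \frac{\log k}{\log L}\to0,\quad \zeta(k,L)\to0. \tag{7}
$$

Nothing else is assumed about the law of $V$. All asymptotic notation refers to this sequence, and $A$ denotes the matrix of $V$.

**Lemma 2.** *Assume (7).*

*(a) Let $n$ have independent Bernoulli$(x)$ entries, independent of $V$, with $x\in(0,\frac12]$ fixed. Then $H(An\mid V)\ge N\min\{h(x),\rho\}-o(N)$.*

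*(b) If each column of $A$ is deleted independently with probability $R$, the remaining matrix has expected rank $M-o(N)$.*

*Proof.* The idea is to exchange revealed bits for revealed checks at the Shannon rate, starting with all bits revealed. Write $h=h(x)$ and $z=An$. Let $J_t$ contain each check independently with probability $t$, and put

$$
\phi(s,t)=H(n\mid V,W_s,n_{W_s},J_t,z_{J_t}).
$$

This is a polynomial in $s$ and $t$, with $\phi(0,t)=0$, $0\le\partial_s\phi\le Nh$ and $\partial_t\phi\le0$.

For a check $a$, put

$$
u=V_a,\qquad J'=J_t\setminus\{a\},\qquad O_a=(J',V_{J'},z_{J'},W_s,n_{W_s}).
$$

Given $(u,O_a)$, the remaining rows of $V$ carry no information about $n$. Differentiating one check or one bit at a time, we obtain

$$
-\partial_t\phi=\sum_aH(z_a\mid u,O_a), \tag{8}
$$

$$
\partial_s\phi=\frac1s\sum_vH(n_v\mid V,W_s,n_{W_s},J_t,z_{J_t})\le\frac1{sj}\sum_a\sum_{i=1}^kH(n_{u_i}\mid u,O_a). \tag{9}
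$$

The last step uses the fact that each bit lies in $j$ checks.

Apply Lemma 1 conditionally on $(J',V_{J'})$, with $Z=z_{J'}$. Let $C_a$ be the core and $\tau_a(s,t)$ the mean divergence. Let $m_i$ be the magnetisation of $n_{u_i}$ given $(u,O_a)$, and put

$$
\Gamma=\sum_{i\notin C_a}(1-m_i^2),\qquad g_a=1-e^{-\Gamma}.
$$

We bound both (8) and (9) in terms of $\mathbb Eg_a$.

Under the product law of Lemma 1, the squared magnetisation of $z_a$ is at most $\prod_{i\notin C_a}m_i^2\le e^{-\Gamma}$. Passing to the true law changes it by at most four times the total variation distance. Pinsker's inequality and (3) therefore give

$$
H(z_a\mid u,O_a)\ge\log2\;\mathbb Eg_a-2\sqrt{\tau_a}. \tag{10}
$$

For (9), split $\sum_i\eta(m_i)$ into two parts with weights $e^{-\Gamma}$ and $g_a$. Let $k'$ be the number of entries of $u$ outside $W_s$; the other entries have $\eta(m_i)=0$. By (3) and the Cauchy–Schwarz inequality,

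$$
e^{-\Gamma}\sum_i\eta(m_i)\le|C_a|+e^{-\Gamma}\sqrt{k'\Gamma}\le|C_a|+\sqrt{k'},
$$

and $\mathbb E\sqrt{k'}\le\sqrt{sk}$.

For the second part, let $Y$ be the sum, over the entries $u_i\notin W_s$, of minus the logarithm of the prior probability of the value $n_{u_i}$. It is a sum of $k$ independent terms, with mean $skh$ and variance at most $sk$. Gibbs' inequality gives $\sum_i\eta(m_i)\le\mathbb E[Y\mid u,O_a]$. Since $g_a\in[0,1]$ is a function of $(u,O_a)$,

$$
\mathbb E\Big[g_a\sum_i\eta(m_i)\Big]\le\mathbb E[g_aY]\le skh\,\mathbb Eg_a+\sqrt{sk}.
$$

Insert these bounds and (10) into (8) and (9). The terms in $\mathbb Eg_a$ cancel, because $k/j=(\log2)/\rho$, and we are left with

$$
\partial_s\phi+\frac h\rho\,\partial_t\phi\le\frac{2N}{\sqrt{sk}}+\frac1{sj}\sum_a\mathbb E|C_a|+\frac{2h}\rho\sum_a\sqrt{\tau_a}. \tag{11}
$$

Revealing the rows at independent uniform times shows, by the chain rule, that

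$$
\sum_a\int_0^1H(V_a\mid J',V_{J'})\,dt=H(V).
$$

Hence (5) and (7) give $\sum_a\int_0^1\mathbb E|C_a|\,dt=o(jN)$. Lemma 1 gives $\iint\sqrt{\tau_a}\,ds\,dt\le\sqrt\zeta$. The left-hand side of (11) is also at most $N$, which controls the region of small $s$. Its positive part therefore integrates to $o(N)$ over the unit square.

Put $s_1=\min\{1,\rho/h\}$ and $t_1=s_1h/\rho\le1$, and fix a small $\theta>0$. Consider the segments $t=\sigma+sh/\rho$ with $0\le\sigma\le\theta$, running from $s=0$ to $t=t_1$. By averaging over $\sigma$, one of them ends at a point where $\phi=o(N)$. As $\partial_s\phi\le Nh$, it follows that

$$
\phi(s_1,1)\le\phi(s_1,t_1)\le\theta\rho N+o(N).
$$

Since $\theta$ is arbitrary,

$$
H(z\mid V,W_{s_1},n_{W_{s_1}})=s_1Nh-\phi(s_1,1)=N\min\{h,\rho\}-o(N).
$$

Removing the conditioning on the revealed bits proves (a). For $x=\frac12$ we have $s_1=1-R$, and the left-hand side is $\log2$ times the expected rank in (b). ∎

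Lemma 2 is accurate only to $o(N)$, which is not enough to produce an exact solution of all the checks. For that purpose we set aside a few columns whose sum acts as an almost uniform syndrome.

For a set $X\subseteq[N]$, let $V'$ be the array $V$ with every entry in $X$ replaced by a star. Let $A'$ be $A$ with the columns in $X$ set to zero. Both $X$ and $A'$ are functions of $V'$.

**Lemma 3.** *Assume (7). There is a random set $X$, with $|X|\to\infty$ and $|X|/N\to0$ in probability, such that $A'$ and $A$ have the same image and the following holds. Let $y$ be uniform among the vectors supported in $X$, independently of $V$ given $V'$. Then $b=Ay$ satisfies $H(b\mid V')\ge\rho N-o(N)$.*

*Proof.* Write the expected rank in Lemma 2(b) as $M-\gamma N$. Choose $\alpha\to0$ so slowly that $1/k$, $\gamma$, $c$ and $\log k/\log L$ are all $o(\alpha)$.

Let $X_0$ contain each column independently with probability $\alpha$. Obtain $X$ by removing from $X_0$ as few columns as are needed for the columns outside $X$ to span the image of $A$. Once $\alpha\le R$, we have $\mathbb E|X_0\setminus X|\le\gamma N=o(\alpha N)$. This gives the claims about $|X|$.

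Let $k_a$ be the number of stars in row $a$. If $k_a<\alpha k/4$, then the row has fewer than $\alpha k/2$ entries in $X_0$, or more than $\alpha k/4$ entries in $X_0\setminus X$. The expected number of such rows is thus at most $o(M)+4\gamma M/\alpha=o(M)$.

The array $V'$ is specified by the positions of its stars and by its other entries. Hence (7) gives

$$
H(V\mid V')\ge\Big(\mathbb E\sum_ak_a-ckM\Big)\log L-kM\log2.
$$

Condition on $V'$ and on the earlier rows $V_{<a}$. Let $\mu_a$ be the largest probability of a value of the *set* of starred entries in row $a$. The conditional entropy of that row is at most $\log(2\cdot k!)+(1-\mu_a)k_a\log L$. Summing over rows and comparing with the last display yields $\mathbb E\sum_a\mu_ak_a=o(\alpha kM)$. As all but $o(M)$ rows have $k_a\ge\alpha k/4$ on average, $\mathbb E\sum_a\mu_a=o(N)$.

Let $\beta_a$ be the magnetisation of $b_a$ given $(V',V_{<a},y)$. By Parseval's identity, the average of $\beta_a^2$ over $y$ is the collision probability of the starred set, which is at most $\mu_a$. Using (3),

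$$
H(b\mid V')\ge\sum_aH(b_a\mid V',V_{<a},y)\ge\log2\sum_a(1-\mathbb E\mu_a)=\rho N-o(N).\qquad∎
$$

## 4. The limit of large connectivity: $k,j\to\infty$

Suppose that Theorem 1 is false. Then for arbitrarily small $c$ there is an arbitrarily large $k$ that admits counterexamples with arbitrarily large $L$. Taking $V$ uniform on the exceptional arrays of such counterexamples gives a sequence satisfying (7). We obtain a contradiction by showing that, under (7), $A$ is exceptional with probability tending to zero.

Fix a small $\theta>0$. Constants in $O(\theta)$ depend only on $R$ and $p$, and "with high probability" (w.h.p.) means with probability tending to one. Take $X$, $A'$, $y$ and $b$ from Lemma 3. Then w.h.p. $y\ne0$ and $|X|\le\theta N$.

For each fixed matrix, the entropy of $An$ is at most $N\min\{h(x),\rho\}$. Setting the columns in $X$ to zero changes it by at most $|X|\log2$. By Lemma 2(a) and Markov's inequality, w.h.p. the matrix $A'$, regarded as fixed, satisfies

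$$
H(A'n)\ge N\min\{h(x),\rho\}-o(N)\qquad\text{for }x\in\{\delta,q,\omega\}. \tag{12}
$$

**Lemma 4.** *Let $\mathcal D$ be a subset of the image of $A'$, determined by $V'$, with $|\mathcal D|\ge e^{\rho N-o(N)}$ w.h.p. Then w.h.p. $b=b_0+A'e$ for some $b_0\in\mathcal D$ and some $e$ with $|e|\le2\theta N$.*

*Proof.* The image of $A'$ has at most $e^{\rho N}$ elements. So w.h.p. the preimage of $\mathcal D$ has density at least $e^{-\theta^2N}$ in $\{0,1\}^N$. The blowing-up lemma [21] says that all but a fraction $e^{-\theta^2N}$ of the cube then lies within distance $2\theta N$ of this preimage.

Consequently, at most $e^{(\rho-\theta^2)N}$ points of the image are not of the required form. The vector $b$ lies in the image. By (4), applied conditionally on $V'$, and by Lemma 3, it is one of these points with probability $o(1)$. ∎

Write $\Sigma_w=\{A'n:|n|\le wN\}$. In this definition, and in Lemma 4, the vectors $n$ and $e$ may be taken to vanish on $X$. On such vectors $A'$ agrees with $A$.

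### 4.1. Minimum distance

For Bernoulli$(\delta)$ noise, $A'n$ lies in $\Sigma_{\delta+\theta}$ with probability at least $\frac12$. By (12) and (4), w.h.p. $|\Sigma_{\delta+\theta}|\ge e^{\rho N-o(N)}$. Lemma 4 then shows that w.h.p. $b\in\Sigma_{\delta+3\theta}$.

This means that $Ay=An$ for some $n$ that vanishes on $X$ and has weight at most $(\delta+3\theta)N$. Thus $n+y$ is a codeword, and it is non-zero because $y\ne0$. The minimum distance is therefore at most $(\delta+4\theta)N$ w.h.p.

### 4.2. Error exponent

We show that w.h.p.

$$
\frac1N\log P_e(A)\ge-E_*-O(\theta), \tag{13}
$$

treating the regimes of (2) in turn.

*Case $\delta\ge\omega$.* A codeword of weight $w$ causes an error whenever at least half of its support is flipped. This has probability at least $\sqrt p\,B^w/(w+1)$. Section 4.1 now gives (13).

*Case $\delta\le q$.* Here (13) is the sphere-packing bound, which holds for every matrix. At most one vector per syndrome causes no error. So for large $N$, at least half of the vectors of weight $\lceil(\max\{\delta,p\}+\theta)N\rceil$ cause errors.

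*Case $q<\delta<\omega$.* Put $\chi=2h(q)-\rho$. The sum of two independent Bernoulli$(q)$ bits is Bernoulli$(\omega)$, so $\chi>2h(q)-h(\omega)>0$. We assume $\theta<\chi$.

Fix $A'$ satisfying (12), and let $z,z'$ be independent copies of $A'n$ with Bernoulli$(q)$ noise. Then $z+z'$ is the syndrome of Bernoulli$(\omega)$ noise. Hence

$$
H(z+z')\ge\rho N-o(N),\qquad H(z\mid z+z')=2H(z)-H(z+z')\ge\chi N-o(N).
$$

For a syndrome $b_0$, define $G(b_0)=\Sigma_{q+\theta}\cap(\Sigma_{q+\theta}+b_0)$. With probability $1-o(1)$ we have $z\in G(z+z')$. Let $\mathcal D$ be the set of $b_0$ with $|G(b_0)|\ge e^{(\chi-\theta)N}$. Then

$$
H(z\mid z+z')\le(\chi-\theta)N+N\Pr(z+z'\in\mathcal D)+o(N).
$$

It follows that $\Pr(z+z'\in\mathcal D)\ge\theta-o(1)$, and (4) gives $|\mathcal D|\ge e^{\rho N-o(N)}$.

By Lemma 4, w.h.p. $Ay=b_0+Ae$ with $b_0\in\mathcal D$ and $|e|\le2\theta N$. Every syndrome in $G(b_0)$ can then be written both as $An$ and as $A(n'+e+y)$, where $n$, $n'$ and $e$ vanish on $X$. The vectors $n$ and $n'+e+y$ differ on $X$, and both have weight at most $(q+4\theta)N$. The heavier one causes an error. Different syndromes give different vectors, so

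$$
\frac1N\log P_e(A)\ge\chi+q\log p+(1-q)\log(1-p)-O(\theta)=\log(1+B)-\rho-O(\theta).
$$

This is (13).

For $\theta$ small enough, sections 4.1 and 4.2 show that w.h.p. $A$ is not exceptional. This contradiction proves Theorem 1. ∎

### 4.3. Reliability exponent

We now prove Theorem 2, with $k$ fixed and $N\to\infty$. There are $(jN)!/(j!)^N$ ways to fill an $M\times k$ table with $j$ copies of each bit, and a fraction bounded away from zero of them have distinct entries in each row [22]. Hence $|\mathcal G|=N^{jN}e^{O(N)}$.

Apply Theorem 1 with $L=N$ and all lists equal to $[N]$, and call its constant $c_1$. For large $N$ the exceptional matrices number at most $|\mathcal G|^{1-c_1/2}$, which proves (a). They form a fraction at most $N^{-c_1jN/3}$ of $\mathcal G$.

Every matrix in $\mathcal G$ has a non-zero codeword, so $P_e(A)\ge p^N$. For $r<0$ with $|r|\le c_1j\log N/(3\log\frac1p)$, we therefore have

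$$
\langle P_e^r\rangle\le e^{|r|N(E_*+\epsilon)}+N^{-c_1jN/3}p^{-N|r|}\le2e^{|r|N(E_*+\epsilon)}.
$$

Thus $Q_r\ge-E_*-\epsilon-\log2/(N|r|)$.

The opposite inequality is classical. Fix $\theta>0$ and take $k$ large. With probability tending to one, a uniformly chosen $A\in\mathcal G$ has the following two properties [1, 3, 4]:

- it has no non-zero codeword of weight below $(\delta-\theta)N$;
- it has at most $e^{\theta N}2^{-M}\binom Nw$ codewords of each weight $0<w\le(1-\theta)N$.

These statements pass from random tables to $\mathcal G$ by the counting fact just quoted.

We may assume $\delta>p$, since otherwise $E_*=0$ and there is nothing to prove. Noise of weight above $\delta N$ has probability at most $e^{-ND(\delta\|p)}\le e^{-NE_*}$. For lighter noise only codewords of weight at most $2\delta N$ matter. A union bound over them has exponent at most

$$
\theta-\rho+\min\Big\{\max_{x\le\delta}\big[h(x)-D(x\|p)\big],\ \max_{x\ge\delta-\theta}\big[h(x)+x\log B\big]\Big\}\le-E_*+O(\theta).
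$$

Here the first maximum is used for $\delta\le q$ and the second for $\delta\ge q$.

So for large $k$, at least half of $\mathcal G$ has $P_e\le e^{-N(E_*-\epsilon)}$. This gives $Q_r\le-E_*+\epsilon+\log2/(N|r|)$ for every $r<0$, and (b) follows. ∎

## 5. Lifted codes

In Theorem 1 the list size $L$ need not grow with $N$. The theorem therefore covers ensembles that are far smaller than $\mathcal G$.

Take any binary base matrix with $k$ ones per row and $j$ ones per column. An *$L$-lift* replaces each one by an $L\times L$ permutation matrix and each zero by a zero block. The base matrix may be arbitrarily large and highly structured, and may itself be exceptional.

**Corollary 3.** *Let $c$, $k_0$ and $L_0$ be as in Theorem 1. Let $k\ge k_0$ and $L\ge\max\{L_0(k),e^{2/c}\}$. For every such base matrix, the exceptional $L$-lifts form a fraction at most $L^{-cjN/2}$ of all $L$-lifts, where $N$ is the length of the lifted code.*

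*Proof.* Give each entry of the array the list of $L$ copies of the corresponding base bit. Different lifts give different arrays obeying these lists, and there are $(L!)^{jN/L}\ge(L/e)^{jN}$ lifts. By Theorem 1, the exceptional fraction is at most $(eL^{-c})^{jN}\le L^{-cjN/2}$. ∎

Thus a large constant number of random bits per edge removes any advantage that the base matrix might have over the classical bounds by the margin $\epsilon$. Keeping the best of $L^{cjN/4}$ random lifts is overwhelmingly unlikely to restore it.

## 6. Discussion

At large fixed connectivity, the exponent that [10] obtained by optimising the power $r$ survives, up to an arbitrarily small margin, a far stronger selection than was considered there. A construction of regular LDPC codes that beats this exponent, or the GV distance, must give up a fixed fraction of the entropy available to it. This holds both in the full ensemble and within any system of large lists.

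The scale $j\log N$ in Theorem 2 is the natural one. For every $r<0$,

$$
0\le Q_r-\frac1N\log\min_{A\in\mathcal G}P_e(A)\le\frac{\log|\mathcal G|}{N|r|}.
$$

Once $|r|\gg j\log N$, the quantity $Q_r$ measures the single best matrix. Extending the theorem to that range would amount to proving that no regular code of large connectivity beats $E_*$ by a fixed margin.

The count in Theorem 2(a) has a similar limit. If one matrix exceeds the GV distance by a fixed margin, then so does every matrix obtained from it by appending a small enough proportion of regular checks. These extensions already number a positive power of the size of the ensemble at the slightly lower rate.

Our results do not decide whether exceptional codes exist. They are restricted to regular matrices, to large connectivity and to the BSC, and we have not treated the MN codes of [10]. Large $k$ is used in the error term of (11), and again in Lemma 3, where a vanishing fraction of the columns must meet nearly every check. At a small connectivity such as $(k,j)=(6,3)$, the natural comparison is with the typical code of that ensemble. Whether a fixed negative power improves on it remains open.
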